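# Rademacher Complexity of Deep Neural Networks under Efficient Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust generalization gap of a deep neural network is measured with an efficient attack, usually projected gradient descent (PGD). The norm-based bounds used to explain this gap concern an adversary that solves the inner maximization exactly. This paper asks whether weight norms also control the measured gap.

We first determine the Rademacher complexity of the $\ell_\infty$ PGD loss up to constant factors. For ReLU networks of depth $l$, width $h$ and input dimension $d$ with $l\log h\le d\le h$, attacked for $T$ steps, it has order $\min\{1,h\sqrt{l\min\{Tl\log h,d\}/n}\}$ on $n$ samples. Constraining the norms does not reduce it. We then consider all attacks that succeed whenever the gradient keeps its sign on the perturbation ball. No such attack with subexponentially many local queries beats parameter counting. Some such white-box attack of polynomial size has a width-free norm-based bound if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. Finally, adding two small noises to each PGD step restores a width-free bound, with no assumption on the gradients.

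**Keywords:** Rademacher Complexity, Adversarial Robustness, Projected Gradient Descent, Computational Complexity

## 1 Introduction

Adversarially trained deep neural networks (DNNs) overfit. They can resist an attack on almost every training sample and fail against it on half of the test samples (Madry et al., 2018; Rice et al., 2020). A standard tool for studying this gap is the adversarial Rademacher complexity (ARC) of Khim and Loh (2018) and Yin et al. (2019), the complexity of the worst-case loss over a perturbation ball.

Xiao et al. (2022) gave the first bound on the ARC of DNNs. It has order $h\sqrt{l\log l/n}$ times the margin-normalized product of the weight norms. Their experiments identify this product as a main factor in the robust generalization gap.

Those experiments, like most others, use PGD, because the worst-case loss is NP-hard to compute (Katz et al., 2017). One might expect a weaker adversary to give a simpler loss class. However, the worst-case loss depends continuously on the network, whereas the output of an algorithm need not. This raises the following question:

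> *Do weight norms control the robust generalization gap under attacks that can be run efficiently?*

Existing bounds are of two types.

**Type 1: Exact Attacks.** Bounds on ARC (Xiao et al., 2022, 2024; Mustafa et al., 2022) control the PGD gap up to the amount by which PGD falls short of the worst case on the training set. That shortfall is itself hard to compute.

**Type 2: Gradient Attacks under Gradient Assumptions.** Farnia et al. (2019) and Gao and Wang (2021) study gradient attacks directly, but assume a lower bound on the gradient. The multi-step bound of Farnia et al. also needs smooth activations and can grow exponentially with the number of steps.

**Main Result.** Suppose that $l\log h\le d\le h$, that the step size is a fixed fraction of the attack radius, and that PGD takes enough steps to cross the ball. Then, for all norm bounds above a constant normalized threshold,

$$\text{Rademacher complexity of the PGD loss}=\Theta\left(\min\left\{1,\ h\sqrt{\frac{l\,\min\{Tl\log h,\ d\}}{n}}\right\}\right).\tag{1}$$

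The width is unavoidable, the number of steps matters, and the norms do not appear. In particular, the bound of Xiao et al. (2022) does not extend to PGD.

The failure of norm-based bounds goes beyond PGD. Call an attack *competent* if it finds an existing adversarial example whenever the gradient keeps its sign on the whole ball. We prove that an attack cannot be competent, efficient, and subject to a width-free norm-based bound at the same time. This is unconditional for attacks that query the network inside the ball. For white-box attacks it is equivalent to $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. We also give a variant of PGD that regains such a bound by disregarding very small gradients.

**Table 1.** Norm-based generalization under different attacks.

| Attack | Efficient | Competent | Width-free bound | Reference |
|---|---|---|---|---|
| Exact | NP-hard | Yes | Yes | Prior work; Lemma 4 |
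| PGD | Yes | Yes | No, the rate is (1) | Theorems 1 and 2 |
| Any competent local attack | $e^{cd}$ queries | Yes | No | Theorem 3 |
| Any competent white-box attack | Polynomial size | Yes | No, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ | Theorem 4 |
| Dithered PGD | Yes | Above the noise level | Yes | Theorem 5 |

## 2 Related Work

**Robust Generalization.** Awasthi et al. (2020) bound ARC for two-layer networks. Mustafa et al. (2022) discretize the perturbation ball, an idea we reuse in Lemma 4. Xiao et al. (2024) obtain logarithmic dependence on the width under entrywise $\ell_1$ constraints. Hanneke and Shaeiri (2026) obtain optimal robust learning rates for VC classes. These results concern the exact adversary. Ashtiani et al. (2020) study learning against query-bounded adversaries.

**Limits of Attacks.** Athalye et al. (2018) document that misleading gradients defeat attacks. Garg et al. (2020) use cryptography to hide adversarial examples. We ask on how many samples a small-norm network can hide or reveal such examples independently.

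**Techniques.** We use bit extraction and layer-wise sign counting from Bartlett et al. (1998, 2019). The factor $T$ has an analogue for recurrent networks (Koiran and Sontag, 1998). Abbe and Sandon (2020) make gradient steps on the weights execute a circuit, whereas our steps act on the input. Hiding a random direction is standard in oracle lower bounds (Nemirovski and Yudin, 1983). The last step of Theorem 4 is a covering argument in the style of Adleman (1978) and Ko (1983).

## 3 Preliminaries

The letters $c,C$ denote positive absolute constants whose values may change.

### 3.1 Function Class

We use the classes of Xiao et al. (2022) with $\rho(t)=\max\{t,0\}$:

$$\mathcal F=\{f_W:x\mapsto W_l\rho(W_{l-1}\cdots\rho(W_1x)\cdots)\ \mid\ \|W_j\|\le M_j\}.$$

Here $l\ge2$, the output is scalar, and each hidden layer has $h\ge d$ units. The number of weights is $P\le lh^2$. The norm is the Frobenius norm or the $(1,\infty)$-norm, which is the largest $\ell_1$-norm of a row. Put

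$$\Lambda=\sqrt d\prod_jM_j\quad\text{(Frobenius)},\qquad \Lambda=\prod_jM_j\quad((1,\infty)\text{-norm}).$$

Every $f\in\mathcal F$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. Samples satisfy $\|x\|_\infty\le B$ and $y\in\{\pm1\}$.

We write $\nabla f$ for the back-propagated input gradient, with $\rho'(0)=0$, and set $\operatorname{sign}(0)=0$. By induction on the layers, $\nabla f(z)$ is the true gradient if every pre-activation is either nonzero at $z$ or identically zero near $z$. This holds for almost every $z$.

### 3.2 Attacks and Their Rademacher Complexity

Let $\mathcal B(x)=\{z:\|z-x\|_\infty\le\epsilon\}$. An *attack* is a possibly randomized map $A(W,x,y)\in\mathcal B(x)$. With the ramp loss $\phi_\gamma(t)=\min\{1,\rho(1-t/\gamma)\}$, define

$$\ell_W^A(x,y)=\mathbb E\,\phi_\gamma\big(yf_W(A(W,x,y))\big),\qquad \mathcal H^A=\{\ell_W^A:\|W_j\|\le M_j\},$$

$$\mathcal R_{\mathcal S}(\mathcal H^A)=\mathbb E_\sigma\sup_{\ell\in\mathcal H^A}\frac1n\sum_{i=1}^n\sigma_i\ell(x_i,y_i).$$

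With probability $1-\delta$, the generalization gap of every member of $\mathcal H^A$ is at most $2\mathcal R_{\mathcal S}(\mathcal H^A)+3\sqrt{\log(2/\delta)/(2n)}$ (Bartlett and Mendelson, 2002). For the *exact attack*, which minimizes $yf_W$ over $\mathcal B(x)$, this complexity is ARC.

**PGD.** The start $z_0$ is either $x$ or uniform on $\mathcal B(x)$. The attack returns $z_T$, where

$$z_{t+1}=\Pi_{\mathcal B(x)}\big(z_t-\alpha y\operatorname{sign}\nabla f_W(z_t)\big).$$

Let $K=\lceil2\epsilon/\alpha\rceil$ be the number of steps needed to cross the ball. The experiments of Xiao et al. (2022) have $K=8$ and $T\in\{20,40\}$. The fast gradient sign method (FGSM) is the case $z_0=x$, $T=1$, $\alpha=\epsilon$.

**Shattering.** We say that $\mathcal H^A$ *shatters* $N$ labelled points if, for each subset of them, some member is at least $2/3$ on the subset and at most $1/3$ on the other points. In that case

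$$\mathcal R_{\mathcal S}(\mathcal H^A)\ge\frac N{6n}\ \text{ if $\mathcal S$ contains the points},\qquad \sup_{|\mathcal S|=n}\mathcal R_{\mathcal S}(\mathcal H^A)\ge\frac1{12}\min\Big\{1,\sqrt{\frac Nn}\Big\}.\tag{2}$$

To see this, subtract $1/2$ from the losses and choose the subset according to the signs $\sigma_i$. When $n>N$, repeat each point $r\ge n/(2N)$ times and use $\mathbb E|\sigma_1+\dots+\sigma_r|\ge\sqrt{r/2}$.

## 4 Main Challenges in Analyzing Efficient Attacks

The intermediate adversarial example lemma of Xiao et al. (2022) says that two worst-case losses differ by no more than the two ordinary losses do at some point of the ball. Uniformly close networks therefore have close worst-case losses.

PGD has no such property. An arbitrarily small change in the network can change the sign of a gradient and redirect the trajectory. This section presents tools to exploit this instability, to count its effects, and to remove it. All proofs are in Appendix A.

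### 4.1 Steering an Attack

Let $k=\lfloor d/4\rfloor$, $v\in\{\pm1\}^k$ and $\lambda\ge3$. Define

$$s(z)=\frac1k\sum_{j=1}^kz_j,\qquad u(z)=\frac1k\sum_{j=1}^kv_jz_{k+j},\qquad \psi=\rho\big(\rho(s)-\rho(4\lambda u-s)\big).\tag{3}$$

Where $s>0$, the function $\psi$ has a plateau and a cliff:

- If $4\lambda u<s$, then $\psi=s$ and $\nabla\psi=\nabla s$.
- If $4\lambda u\ge2s$, then $\psi=0$.
- At every point, $\nabla\psi=a\nabla s-a'\nabla u$ for some $a,a'\ge0$.

On the plateau, $\psi$ gives the attack no direction in the last $d-k$ coordinates. A second network can supply that direction at no cost in norm.

**Lemma 1 (Hidden Cliff).** *Let $d\ge15$ and $l\ge3$. For any finite family of bias-free networks $g$ of depth $l$ and width at most $h-2$, there is $\kappa>0$ such that $\frac{\Lambda}{13\lambda}(\psi+\kappa g)\in\mathcal F$ for every $g$ and $v$, with the two networks placed in parallel.*

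A *circuit* is a ReLU network with biases and arbitrary weights, evaluated on Boolean inputs. The next lemma turns the output of a circuit into a gradient.

**Lemma 2 (Steering Network).** *Let $G:\{0,1\}^p\to\{0,1\}^{p'}$ be a circuit of width $w$ with at most $l-3$ hidden layers. Designate $p$ coordinates of $z$ as registers, and let $q(z)\in\{0,1\}^p$ indicate which are positive. Fix linear forms $s,u_1,\dots,u_{p'}$, reals $c_j,c_j'$, and $0<\eta<\epsilon$.*

*There is a bias-free network $g$ of depth $l$ and width at most $w+2p+3p'+1$ with the following property. If $\epsilon\le s(z)\le3\epsilon$, all $|u_j(z)|\le\epsilon$, and no register lies in $(0,\eta]$, then $g$ has the same value and gradient at $z$ as the linear form*

$$s+\sum_j(c_j+c_j'b_j)u_j,\qquad b=G(q(z)).$$

The circuit reads the registers, and through the gradient it makes PGD rewrite them. The perturbation thus serves as a working memory.

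### 4.2 Counting Trajectories

For $z\in\mathbb R^d$ and $r\in\mathbb R$, the *record* of $W$ at $(z,r)$ lists the signs of all hidden pre-activations, of all coordinates of $\nabla f_W(z)$, and of $f_W(z)-r$. Layer-wise counting bounds the number of joint records at $N$ pairs by roughly $N^{Pl}$. We need the following bound, in which the exponent of $N$ is free of the depth.

**Lemma 3 (Joint Records).** *Fix $N\ge P$ pairs $(z,r)$. As $W$ ranges over $\mathbb R^P$, the number of joint records is at most $(eN/P)^P(16elh)^{(l+2)P}$.*

### 4.3 Stable Attacks

Put $F=(B+2\epsilon)\Lambda$, and let $R=F/\gamma$ be the margin-normalized norm. An attack is *$\Gamma$-stable* if, for all networks in $\mathcal F$ and all samples,

$$|\ell_W^A(x,y)-\ell_{W'}^A(x,y)|\le\sqrt{\Gamma\Delta/F},\qquad \Delta=\sup_{\|z-x\|_\infty\le2\epsilon}|f_W(z)-f_{W'}(z)|.$$

The exact attack is $R$-stable, by the intermediate adversarial example lemma and the inequality $\min\{1,t\}\le\sqrt t$.

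**Lemma 4 (Stable Attacks).** *If $A$ is $\Gamma$-stable with $\Gamma\ge1$, then*

$$\mathcal R_{\mathcal S}(\mathcal H^A)\le C\min\left\{\sqrt{\frac{P\log(2l\Gamma)}n},\ \left(\frac{\Gamma^2d^2(l+\log d)\log^2(2n\Gamma)}n\right)^{1/4}\right\}.\tag{4}$$

This lemma combines known covering arguments. Its second bound does not involve the width.

## 5 Bounds for Efficient Attacks

### 5.1 Projected Gradient Descent

**Theorem 1 (Upper Bound).** *For all norm bounds and all samples,*

$$\mathcal R_{\mathcal S}(\mathcal H^{\rm PGD})\le C\sqrt{\frac Pn\min\big\{Tl\log(2lhT),\ d\log(K+1)+l\log(2lh)\big\}}.$$

The first term counts records step by step. The second uses Lemma 3 and the fact that the iterates lie on a finite grid. For the lower bound we assume

$$l\ge C,\qquad l\log h\le d\le h,\qquad B\ge2\epsilon,\qquad \epsilon\Lambda\ge39\gamma.\tag{5}$$

A condition like the last one is needed, since no attack can change the loss by more than $\epsilon\Lambda/\gamma$.

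**Theorem 2 (Lower Bound).** *Assume (5) and $T\ge K$. There are*

$$N\ge c\,lh^2\min\{(T/K)\,l\log h,\ d\}$$

*labelled points with the following property. For every subset $I$, some network in $\mathcal F$ classifies all the points with margin $\gamma$, has PGD loss at least $1-e^{-cd}$ on $I$, and has PGD loss at most $e^{-cd}$ on the other points.*

For fixed $K$, Theorems 1 and 2 together with (2) give (1). The construction has three steps.

- Each of about $lh^2$ weights stores a long bit string. A sample names one weight and one of its bits.
- Every $K$ steps, PGD copies about $l\log h$ further bits of that weight into the perturbation.
- Once the string has been read, PGD is steered over the cliff if the named bit is $1$. Otherwise it stays on the plateau.

**Generalization Gap.** Draw $n\le N/100$ samples uniformly from these points, and let $I$ consist of the points not drawn. The resulting network has no clean error. Its PGD training loss is at most $e^{-cd}$, and its PGD test loss is at least $0.99-e^{-cd}$.

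**Comparison with ARC.** Take $B=2\epsilon$ and $\epsilon\Lambda=39\gamma$, so that $R$ is a constant. The bound of Xiao et al. (2022) is then $O(h\sqrt{l\log l/n})$. For large $n$, the rate (1) exceeds it by a factor of order $\sqrt{\min\{Tl\log h,d\}/\log l}$. Moreover, (4) makes ARC small at a sample size independent of $h$, while the PGD loss needs at least order $h^2$ samples.

### 5.2 Arbitrary Efficient Attacks

**Definition (Competent Attack).** An instance $(W,x,y)$ is *easy* if $\operatorname{sign}\nabla f_W$ is constant on $\mathcal B(x)$ and $yf_W<0$ at the FGSM point. An attack is *competent* if, on every easy instance, it returns a point with $yf_W\le0$ with probability at least $2/3$.

On an easy instance, the network is monotone in every coordinate throughout the ball. FGSM, PGD with $T\ge K$, and any ensemble that returns its best candidate and includes one of these are all competent.

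An attack is *local with $Q$ queries* if it accesses the network only through its values and gradients at $Q$ adaptively chosen points of $\mathcal B(x)$. Its running time is unrestricted.

**Theorem 3 (Local Attacks).** *Let $A$ be a competent local attack with $Q$ queries.*

*(a) Under (5), if $Q\le e^{cd}$, then*

$$\sup_{|\mathcal S|=n}\mathcal R_{\mathcal S}(\mathcal H^A)\ge c\min\{1,\ lh\sqrt{\log h/n}\}.$$

*(b) Let $\mathcal S$ be any sample in which $s(x_i)\ge2\epsilon$ for all $i$ and every two balls $\mathcal B(x_i)$ are strictly separated by a hyperplane through the origin. Put $\lambda=(B+\epsilon)/\epsilon$. If*

$$l\ge3,\qquad h\ge n^2+4,\qquad \epsilon\Lambda\ge13\lambda\gamma,\qquad Q+2\le\tfrac16e^{d/(160\lambda^4)},$$

*then $\mathcal R_{\mathcal S}(\mathcal H^A)\ge1/24$.*

Part (a) is tight in two respects. FGSM attains the stated rate, by Theorem 1. Also, searching all $2^d$ corners of the ball is competent and $R$-stable, so $2^d$ queries suffice for a width-free bound. Part (b) shows that in high dimension the obstruction does not require specially designed data.

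A white-box attack could read the direction $v$ from the weights, so it needs a different argument. Call an attack *efficient* if it is computed by randomized Boolean circuits of size polynomial in the bit length of $(W,x,y,\epsilon)$. For this definition, weights and data are restricted to rational numbers.

**Theorem 4 (White-Box Attacks).** *Fix a depth $l\ge5$ and either matrix norm. The following are equivalent.*

1. *$\mathsf{NP}\subseteq\mathsf{P/poly}$.*
2. *There are a competent efficient attack and a constant $a$ such that $\mathcal R_{\mathcal S}(\mathcal H^A)\le(2+d+R)^an^{-1/5}$ for all parameters and samples.*
3. *There are a competent efficient attack and constants $a,\delta>0$ such that $\mathcal R_{\mathcal S}(\mathcal H^A)\le1/6$ whenever $n\ge(2+d+R)^ah^{2-\delta}$.*

Thus, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial dependence on the norms and the dimension can buy a polynomial improvement over the parameter count $h^2$.

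In the proof, each sample encodes a satisfiable formula, and the steering network holds the solutions for some of the samples. Small Rademacher complexity forces the attack to succeed on many of the other samples too. The attack then solves formulas whose solutions it was not given.

### 5.3 Restoring Norm-Based Bounds

Fix $0<\epsilon_0\le\epsilon$ and $\beta>0$. *Dithered PGD* uses the update

$$z_{t+1}=\Pi_{\mathcal B(x)}\Big(z_t-\alpha y\operatorname{sign}\big(\nabla f_W(z_t+\xi_t)+\xi_t'\big)\Big),$$

where $\xi_t$ and $\xi_t'$ are independent and uniform on $[-\epsilon_0,\epsilon_0]^d$ and $[-\beta,\beta]^d$. Each step costs one back-propagation. It agrees with the PGD step in every coordinate whose partial derivative keeps its sign and exceeds $\beta$ in magnitude within distance $\epsilon_0$ of $z_t$.

**Theorem 5 (Dithered PGD).** *Dithered PGD is $\Gamma$-stable with*

$$\Gamma=1+2R+\frac{dT^2\Lambda F}{\beta^2\epsilon_0}.$$

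*Consequently, both bounds in (4) hold for it.*

The first bound is logarithmic in $T$ and in the noise levels. Hence inverse-polynomial noise removes the factor $\sqrt T$ from (1). The second bound is independent of the width. Neither requires smoothness or a lower bound on the gradient.

## 6 Conclusion

**Limitation.** The lower bounds concern uniform convergence, and we do not claim that training finds the networks we construct. Theorem 2 uses weights whose bit length grows with $Tl\log h$. This is unavoidable, since $b$-bit weights give at most $2^{Pb}$ networks. We treat only $\ell_\infty$ attacks, and we do not claim that the width-free rate in (4) is sharp.

We have determined the Rademacher complexity of the PGD loss for deep ReLU networks. Weight norms control the generalization of the worst-case loss. Under a standard complexity assumption, they do not give a width-free bound for any efficient attack that is competent. Such a bound returns when the sensitivity of the attack to small gradients is limited by noise.

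## Appendix A. Proofs of Technical Results

Throughout, nonnegative quantities are carried to later layers by identity units.

### A.1 Proof of Lemma 1

Realize $\psi$ with first-layer rows $s$ and $4\lambda u-s$, second-layer row $(1,-1)$, and a single weight $1$ in each later layer. The product of the $(1,\infty)$-norms is $2(4\lambda+1)<13\lambda$. Since $d\le5k$, the product of the Frobenius norms, multiplied by $\sqrt d$, is

$$\sqrt{2d(16\lambda^2+2)/k}\le\sqrt{160\lambda^2+20}<13\lambda.$$

Place $g$ in parallel with $\psi$, and multiply each layer of $g$ by $\kappa^{1/l}$. The result computes $\psi+\kappa g$. As $\kappa\to0$, its layer norms tend to those of $\psi$. The strict inequalities therefore persist for one $\kappa>0$ and all of the finitely many pairs $(g,v)$. Rescaling the layers by positive constants gives the claim. ∎

### A.2 Proof of Lemma 2

Carry the positive quantities $s$ and $u_j+2s$ through all hidden layers. For each register $z_j$, the first layer supplies

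$$\rho(6\epsilon z_j/\eta-s)-\rho(6\epsilon z_j/\eta-2s).$$

Both pre-activations are negative if $z_j\le0$, and both are positive if $z_j>\eta$. Near $z$, this difference therefore equals $s$ times the corresponding bit of $q(z)$.

Feed these differences to $G$, replacing each bias $c$ by $cs$. Near $z$, every pre-activation of this copy is a constant multiple of $s$, and the outputs are $sb_j$. One more hidden layer gives

$$b_ju_j=\rho(u_j+4sb_j-2s)-2\rho(sb_j),$$

where the first pre-activation is nonzero because $|u_j|\le s$. The output layer forms the required linear combination. Every pre-activation is nonzero at $z$ or identically zero near $z$, so back-propagation gives the gradient of this linear form. Counting units gives the stated width. ∎

### A.3 Proof of Lemma 3

We use two classical bounds for polynomials of degree at most $l$ on $\mathbb R^P$.

- Any $m\ge P$ of them have at most $(8elm/P)^P$ sign vectors (Goldberg and Jerrum, 1995).
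- The common zero set of any number of them has at most $(2l)^P$ connected components (Milnor, 1964).

A record is produced in $l$ stages: one for each hidden layer, and one for the gradient and output. Given the earlier stages, a stage takes the signs of at most $2h$ polynomials in $W$ of degree at most $l$. Thus $m\ge P$ fixed pairs have at most

$$(16elhm/P)^{Pl}\tag{6}$$

joint records.

We now adapt the standard reduction of sign conditions to algebraic sets (Basu et al., 2006). View the record of each pair as a path in its own finite decision tree, of depth at most $4lh$, whose nodes $\nu$ test whether $p_\nu(W)>0$. Choose one representative $W$ for each joint record. Choose $\delta>0$ below every positive value of a node polynomial at a representative.

Give each node a threshold $\delta_\nu\in(0,\delta)$ so that no $P+1$ of the equations $p_\nu=\delta_\nu$ have a common solution. This is possible because the image of a polynomial map $\mathbb R^P\to\mathbb R^{P+1}$ has measure zero.

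For a joint record $\pi$, let $X_\pi$ be the closed set defined by $p_\nu\ge\delta_\nu$ or $p_\nu\le\delta_\nu$, according to the outcomes along its $N$ paths. This set contains the representative of $\pi$. Choose a point of $X_\pi$ at which the set $I$ of tight constraints is as large as possible. Then $|I|\le P$.

Let $Z$ be the component of $\{p_\nu=\delta_\nu:\nu\in I\}$ containing that point. By maximality, all other constraints are strict on $Z\cap X_\pi$. This intersection is therefore both open and closed in $Z$, and so equals $Z$.

Let $J$ be a set of $P$ trees containing all nodes of $I$. For any tree outside $J$, following the tests $p_\nu>\delta_\nu$ at any point of $Z$ reproduces its path in $\pi$. Hence $\pi$ is determined by $(J,\pi|_J,I,Z)$. The numbers of choices are at most

$$(eN/P)^P,\qquad(16elh)^{Pl},\qquad(4elh)^P,\qquad(2l)^P,$$

where the second is (6) with $m=P$. Their product is at most the claimed bound. ∎

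### A.4 Proof of Lemma 4

Let $\mathcal N(\zeta)$ be the covering number of $\mathcal H^A$ in the maximum norm on $\mathcal S$. Dudley's inequality gives, for $0\le a\le1$,

$$\mathcal R_{\mathcal S}(\mathcal H^A)\le4a+\frac{12}{\sqrt n}\int_a^1\sqrt{\log\mathcal N(\zeta)}\,d\zeta.$$

For the first bound, follow Xiao et al. (2022) and cover the $j$th weight ball at radius $\nu M_j/l$. This uses at most $(3l/\nu)^P$ networks. Replacing one layer at a time gives $\Delta\le\nu F$. With $\nu=\zeta^2/\Gamma$, stability gives $\log\mathcal N(\zeta)\le P\log(3l\Gamma/\zeta^2)$. Take $a=0$.

For the second bound, consider $\mathcal F/F$ on the cube of radius $B+2\epsilon$. On any $m$ points, its Rademacher complexity is at most $C\sqrt{(l+\log d)/m}$ (Golowich et al., 2018, Theorems 1 and 2). Its fat-shattering dimension at scale $\nu/4$ is therefore $D\le C(l+\log d)/\nu^2$. By Alon et al. (1997), a $[-1,1]$-valued class with this dimension has a maximum-norm $\nu$-cover on any $m$ points of logarithmic size at most $C(1+D)\log^2(2m/\nu)$.

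Apply this to the union of $\nu\epsilon$-nets of the cubes of radius $2\epsilon$ around the samples, so that $m\le n(3/\nu)^d$. By the Lipschitz bound, two networks assigned to the same center satisfy $\Delta\le3\nu F$ at every sample. Taking $\nu=\zeta^2/(3\Gamma)$ gives, for $\zeta\ge1/n$,

$$\log\mathcal N(\zeta)\le CE\zeta^{-4},\qquad E=\Gamma^2d^2(l+\log d)\log^2(2n\Gamma).$$

Choose $a=(E/n)^{1/4}$. The cases $a>1$ and $n=1$ are trivial. ∎

### A.5 Proof of Theorem 1

By Jensen's inequality, it suffices to treat fixed starting points. A $[0,1]$-valued class of pseudo-dimension $V$ has Rademacher complexity at most $C\sqrt{V/n}$, by Haussler (1995) and Dudley's inequality. Composition with the monotone function $\phi_\gamma$ does not increase pseudo-dimension. We therefore bound the pseudo-dimension of the maps $(x,y,z_0)\mapsto yf_W(z_T)$ for $W\in\mathbb R^P$.

Suppose that $V\ge P$ triples are pseudo-shattered with thresholds $r_i$. Use $r=y_ir_i$ in the records of the $i$th triple. Its record at $z_t$ determines $z_{t+1}$. Applying (6) at each of the $T+1$ iterates gives

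$$2^V\le(16elhV/P)^{Pl(T+1)}.$$

For $x=V/(Pl(T+1))$ this reads $2^x\le16el^2h(T+1)x$. Hence $V\le CPTl\log(2lhT)$.

For the other bound, write $\omega=z_0-x$. At all times, coordinate $j$ of $z_t-x$ belongs to

$$(\{\omega_j,\epsilon,-\epsilon\}+\alpha\mathbb Z)\cap[-\epsilon,\epsilon].\tag{7}$$

This set has at most $3K+3$ elements and does not depend on $W$. The joint record at $V(3K+3)^d$ fixed pairs thus determines all trajectories and all final comparisons. Lemma 3 gives

$$2^V\le\big(eV(3K+3)^d/P\big)^P(16elh)^{(l+2)P}.$$

Hence $V\le CP(d\log(K+1)+l\log(2lh))$. ∎

### A.6 Proof of Theorem 2

We first construct two circuits. Let $m\le w$ be powers of two, with $w\ge2$. Addresses are given in binary.

**Lemma 5 (Lookup).** *Any table $\vartheta:[w]\times[w]\times[m]\to[0,1]$ is computed by a circuit of width $4w+1$ with $m+1$ hidden layers.*

*Proof.* Write the address as $(a_1,a_2,a_3)$. The first layer computes each indicator $\mathbb 1[a_i=j]$ as $\rho(1-\text{Hamming distance})$, and these indicators are carried forward. Layer $r+1$ contains the units

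$$\rho\Big(\sum_i\vartheta(i,j,r)\mathbb 1[a_1=i]+\mathbb 1[a_2=j]+\mathbb 1[a_3=r]-2\Big),\qquad j\in[w].$$

Only the unit with $(j,r)=(a_2,a_3)$ can be nonzero, and it equals the table entry. One further unit per layer accumulates the sum. ∎

Let $D=m\log_2w$ and $L=\tau D\le w$, where $\tau\ge1$ is an integer. Divide bit strings into blocks of length $D$.

**Lemma 6 (Reading Circuit).** *Fix strings $\theta_a\in\{0,1\}^L$ for $a\in[mw^2]$. There is a circuit of width $O(w)$ with $2m+O(1)$ hidden layers, with inputs $a$, $i\in[L]$ and $q\in\{0,1\}^{L-D}$, and with outputs $b_0\in\{0,1\}$ and $b\in\{0,1\}^L$, such that:*

*(i) If the first $r\le\tau-1$ blocks of $q$ agree with $\theta_a$, then so do the first $r+1$ blocks of $b$.*

*(ii) $b_0=1$ if and only if $q$ is a prefix of $\theta_a$ and $\theta_{a,i}=1$.*

*Proof.* Use Lemma 5 to compute $\vartheta=\sum_j\theta_{a,j}2^{-j}$, carrying $i$ and $q$. For $0\le r<\tau$, put

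$$e_r=2^{rD}\Big(\vartheta-\sum_{j\le rD}q_j2^{-j}\Big).$$

Each $e_r$ is a multiple of $2^{-L}$ smaller than $2^L$. It lies in $[0,1)$ exactly when the first $r$ blocks of $q$ are correct. On multiples of $2^{-L}$ we have

$$\mathbb 1[t\ge0]=\rho(2^Lt+1)-\rho(2^Lt).$$

One layer therefore computes all the indicators $o_r=\mathbb 1[0\le e_r<1]$. Set $o_\tau=0$. The sequence $o_r$ is nonincreasing and $o_0=1$. If $r^*$ is the last index with $o_r=1$, another layer computes

$$e_{r^*}=\sum_{r<\tau}\rho\big(e_r-2^L(1-o_r+o_{r+1})\big).$$

The first $D$ binary digits of $e_{r^*}$ form block $r^*+1$ of $\theta_a$. To extract them, compute the indicators $\mathbb 1[e_{r^*}\ge j/w]$ for $1\le j<w$. The first $\log_2w$ digits and the fractional part of $we_{r^*}$ are affine functions of these indicators and $e_{r^*}$. Repeating on the fractional part yields the block in $m$ layers.

Let block $r$ of $b$ be block $r$ of $q$ if $o_r=1$, and the extracted block otherwise. Let $b_0=o_{\tau-1}\wedge b_i$. These selections need $O(1)$ layers of width $O(w)$. The first $r^*+1$ blocks of $b$ are correct, which proves both claims. ∎

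**Parameters.** For sufficiently small constants $c_1\gg c_2$, let $w$ and $m$ be the largest powers of two not exceeding $c_1h$ and $c_2l$. By (5), $D\le\min\{w,d/4\}$ and $D\ge cl\log h$. Put

$$\tau=\min\big\{\lfloor T/K\rfloor,\ \lfloor\min\{w,d/4\}/D\rfloor\big\}\ge1.$$

The number of pairs $(a,i)$ is $N=mw^2\tau D$, which has the order claimed in the theorem.

**Samples.** Use (3) with $\lambda=3$ and $v=(1,\dots,1)$. The sample $x_{a,i}$ has label $+1$ and the following coordinates:

- the first $k$ equal $2\epsilon$, and the next $k$ equal $0$;
- $L-D\le d/4$ *memory* coordinates $\mu_1,\dots,\mu_{L-D}$ equal $0$;
- at most $4\log_2w\le d/4$ *address* coordinates encode $(a,i)$ by values $\pm2\epsilon$;
- all others equal $0$.

On $\mathcal B(x_{a,i})$ we have $\epsilon\le s\le3\epsilon$ and $|u|,|\mu_j|\le\epsilon$. The address coordinates keep their signs and have magnitude at least $\epsilon$.

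**Networks.** Given $I$, set $\theta_{a,i}=1$ exactly when $x_{a,i}\in I$. Apply Lemma 2 to the circuit of Lemma 6, with the address and memory coordinates as registers, to obtain the local linear form

$$g=s-12b_0u+\frac1L\sum_{j\le L-D}(1-2b_j)\mu_j.$$

Our parameters give $g$ depth $l$ and width at most $h-2$. By Lemma 1, $f=\frac\Lambda{39}(\psi+\kappa g)\in\mathcal F$. At every point to which Lemma 2 applies,

$$b_0u=0\ \text{ and }\ u<\epsilon/12\ \Longrightarrow\ f\ge\gamma,\qquad b_0=1\ \text{ and }\ u=\epsilon\ \Longrightarrow\ f<0.\tag{8}$$

Indeed, in the first case $\psi=s\ge\epsilon$ and $g\ge0$. In the second, $\psi=0$ and $g\le-8\epsilon$. The first case includes every unperturbed sample.

**Trajectories.** By Hoeffding's inequality, $u(z_0)<\epsilon/12$ except with probability $e^{-k/288}$. The sets (7) are finite, so the probability that one of them meets $(0,\eta]$ tends to zero with $\eta$. Fix $\eta$ so that this probability is also at most $e^{-k/288}$. Outside these two events, Lemma 2 applies at every iterate. Each step then moves $\mu_j$ up if $b_j=1$ and down if $b_j=0$, subject to projection.

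We claim that for $r\le\tau-1$ and $t\ge rK$, the first $r$ memory blocks agree with $\theta_a$. This is trivial for $r=0$. If it holds for some $r<\tau-1$, then by Lemma 6(i) every coordinate in block $r+1$ moves in the correct direction from time $rK$ onward. It reaches the correct endpoint within $K$ steps and stays there. This proves the claim.

If $\theta_{a,i}=0$, then $b_0=0$ at all times. On the plateau, the coordinates defining $u$ then have zero gradient, so they never move. By (8), the loss is $0$.

If $\theta_{a,i}=1$, then $b_0=1$ from time $(\tau-1)K$ onward. The coordinates defining $u$ then move up at every step, so $u(z_t)=\epsilon$ for $t\ge\tau K$. Since $T\ge\tau K$, the loss is $1$ by (8).

The total exceptional probability is $2e^{-k/288}\le e^{-cd}$. ∎

### A.7 Proof of Theorem 3

**A common argument.** Consider $N$ points with a common label $y$, with $\|x_i\|_\infty\le(\lambda-1)\epsilon$ and $s(x_i)\ge2\epsilon$. Suppose that, for every $v$ and every $I\subseteq[N]$, some network $g$ of depth $l$ and width $h-2$ has the value and gradient of

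$$s-4\lambda\,\mathbb 1[i\in I]\,u\qquad\text{throughout }\mathcal B(x_i).\tag{9}$$

Suppose also that $\epsilon\Lambda\ge13\lambda\gamma$ and $Q+2\le\frac16e^{d/(160\lambda^4)}$. We show that at least $N/2$ of the points are shattered.

Take $f=y\frac\Lambda{13\lambda}(\psi+\kappa g)$ from Lemma 1, with $\kappa$ independent of $v$ and $I$.

If $i\in I$, then $\operatorname{sign}\nabla(yf)=(\mathbf 1,-v,0)$ on the whole ball. If also $u(x_i)\ge-\epsilon/2$, then at the FGSM point $4\lambda u\ge2\lambda\epsilon\ge2s$. There $\psi=0$ and $g<0$. The instance is easy, so the loss is at least $2/3$.

If $i\notin I$, consider the part of the ball where $u<\epsilon/(4\lambda)$. There $f$ has the value and gradient of

$$f^0=y\frac{(1+\kappa)\Lambda}{13\lambda}\,s,$$

and $yf^0\ge\gamma$. Run $A$ with answers from $f^0$, and let $p_i(v)$ be the probability that a query or the output has $u\ge\epsilon/(4\lambda)$. Outside that event, the run on $f$ is identical and has zero loss. Hence the loss is at most $p_i(v)$, whatever the rest of $I$ is.

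Now draw $v$ uniformly. The run on $f^0$ is independent of $v$. For fixed $z$ with $\|z\|_\infty\le\lambda\epsilon$, Hoeffding's inequality gives

$$\Pr_v[u(z)\ge\epsilon/(4\lambda)]\le e^{-k/(32\lambda^4)}\le e^{-d/(160\lambda^4)}=:p.$$

Thus $\mathbb E_vp_i(v)\le(Q+1)p$, and likewise $\Pr_v[u(x_i)<-\epsilon/2]\le p$. By Markov's inequality, the conditions $p_i(v)\le1/3$ and $u(x_i)\ge-\epsilon/2$ both hold with probability at least $1-(3Q+4)p\ge1/2$. Some $v$ therefore satisfies them for at least $N/2$ indices, and these points are shattered.

**Part (a).** Use the samples and steering networks of Section A.6 with $\tau=1$ and general $v$. There are no memory coordinates, and $b_0=\theta_{a,i}$ throughout the ball. Thus (9) holds with $\lambda=3$ and $N\ge cl^2h^2\log h$. Apply (2).

**Part (b).** Keep the $N\ge n/2$ points with the majority label. For $i\ne j$, choose a linear form $a_{ij}$ that is negative on $\mathcal B(x_i)$ and positive on $\mathcal B(x_j)$. Put $\delta_i=\sum_{j\ne i}\rho(a_{ij})$. This function vanishes near ball $i$ and is bounded away from zero on the other balls.

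On all balls $|u|\le\lambda s$. Hence, for sufficiently large $H$,

$$g=s-4\lambda\sum_{i\in I}\big[\rho(u+2\lambda s-H\delta_i)-\rho(2\lambda s-H\delta_i)\big]$$

satisfies (9). It has depth three, which we pad to $l$, and width at most $n^2+2$. At least $n/4$ points of $\mathcal S$ are shattered, and (2) gives the bound $1/24$. ∎

### A.8 Proof of Theorem 4

**1 implies 2.** The minimum of $yf_W$ on the ball is attained at a vertex of a polytope on which the activation pattern is fixed. This vertex has polynomial bit length, so binary search with an NP oracle finds a minimizer. Under statement 1, the exact attack is therefore efficient. It is competent and $R$-stable, and Lemma 4 gives statement 2.

**2 implies 3.** Take $\delta=1$ and increase $a$.

**3 implies 1.** In this proof, $k$ denotes a number of Boolean variables. Let $U_k$ be the set of 3-CNF formulas on $k$ variables that have exactly one satisfying assignment $v(\varphi)\in\{\pm1\}^k$. We regard a formula as a subset of the $(2k)^3$ possible clauses. It suffices to compute $v(\varphi)$ on $U_k$ by polynomial-size Boolean circuits. Indeed, this implies $\mathsf{NP}\subseteq\mathsf{P/poly}$ by the isolation theorem of Valiant and Vazirani (1986) and the derandomization of Adleman (1978).

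*Samples.* Let $n$ be a power of four, polynomial in $k$, to be chosen below. Take $\epsilon=1$, $B=2$ and $\gamma=1/2$. For $i\in[n]$ and $\varphi\in U_k$, the sample $x_i(\varphi)$ has label $+1$ and the following coordinates:

- one coordinate $s$ equal to $2$;
- variable coordinates $z_1,\dots,z_k$ equal to $0$;
- for each possible clause $J$, a coordinate $z_J$ equal to $-2$ if $J\in\varphi$ and to $2$ otherwise;
- $\log_2n$ address coordinates encoding $i$ by values $\pm2$.

*Verifier.* Identify literals with the forms $\pm z_j$, and define

$$E=2\sum_{j\le k}(s-|z_j|)+\sum_J\rho\Big(s-2\sum_{\pm z_j\in J}\rho(\pm z_j)-4\rho(z_J)\Big),\qquad \Psi=s-\rho(s-E).$$

The network $\Psi$ has three hidden layers, which we pad to depth $l$. Its width and norms are polynomial in $k$, and its weights do not depend on $\varphi$.

On $\mathcal B(x_i(\varphi))$, all terms of $E$ are nonnegative, and clauses outside $\varphi$ have negative pre-activations. There are two cases.

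- If $E\ge s$, then $\Psi=s$ and $\nabla\Psi=\nabla s$.
- If $E<s$, then every $|z_j|>s/2$. A clause of $\varphi$ violated by the signs of the $z_j$ would contribute $s$ to $E$, and a satisfied clause has negative pre-activation. The signs therefore equal $v=v(\varphi)$, and $\Psi$ has the value and gradient of $2\sum_j(s-v_jz_j)$.

*Hints.* Given a table $v^{(1)},\dots,v^{(n)}\in\{\pm1\}^k$, take $k$ copies of Lemma 5 with $m=1$ and $w=\sqrt n$. Lemma 2 with $\eta=1/2$ gives a depth-$l$ network with the value and gradient of

$$g=s-\frac2k\sum_jv^{(i)}_jz_j\qquad\text{on }\mathcal B(x_i(\varphi)).$$

Its layer norms are bounded by an integer $H\ge2$ that is polynomial in $n$ and $k$ and independent of the table. Divide each of its layers by $H$, and place it in parallel with $\Psi$. This gives $f_W=\Psi+\kappa g$ with $\kappa=H^{-l}$, and $W$ has polynomial bit length. The network has two properties.

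- If $v^{(i)}=v(\varphi)$, the instance at $x_i(\varphi)$ is easy. On the whole ball, the gradient has sign $+1$ in $s$, sign $-v_j(\varphi)$ in $z_j$, and sign $0$ elsewhere. At the FGSM point, $f_W=-\kappa$.
- For any table, a point of the ball with positive loss reveals $v(\varphi)$ through its signs. Indeed, $g\ge-1$, so $E\ge s$ implies $f_W\ge1-\kappa\ge\gamma$.

Here $d$ and $R$ are bounded by fixed polynomials in $k$, and we may take $h=O(k^3\sqrt n)$. We may also assume $\delta\le1$. For $n$ a sufficiently large polynomial in $k$, we then have $n\ge(2+d+R)^ah^{2-\delta}$. Statement 3 thus applies to every sample of the form $\mathcal S=\{x_i(\varphi_i)\}_{i\le n}$.

*Solving a third of the formulas.* Fix any distribution $\mathcal D$ on $U_k$. Draw $\varphi_1,\dots,\varphi_n$ independently from $\mathcal D$, together with Rademacher signs. Put $v^{(i)}=v(\varphi_i)$ if $\sigma_i=1$, and $v^{(i)}=\mathbf 1$ otherwise. By competence,

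$$\frac16\ge\mathbb E\,\mathcal R_{\mathcal S}(\mathcal H^A)\ge\frac1{2n}\sum_i\Big(\frac23-\mathbb E\big[\ell_W^A(x_i(\varphi_i),1)\mid\sigma_i=-1\big]\Big).$$

For some $i$, the conditional expectation is at least $1/3$. Given $\sigma_i=-1$, the attack therefore reveals $v(\varphi_i)$ with probability at least $1/3$.

Under this conditioning, $W$ is independent of $\varphi_i$. By averaging, we can fix $W$ and the coins of the attack. The map $\varphi\mapsto A(W,x_i(\varphi),1)$ is then a polynomial-size Boolean circuit that reveals $v(\varphi)$ with $\mathcal D$-probability at least $1/3$.

*Solving all formulas.* Apply this repeatedly, with $\mathcal D$ uniform on the formulas not yet solved. Since $|U_k|\le2^{8k^3}$, all are solved after $O(k^3)$ rounds. Run the resulting circuits together and output a candidate that satisfies $\varphi$. ∎

### A.9 Proof of Theorem 5

**Variation of slopes.** For a continuous piecewise linear $g:\mathbb R\to\mathbb R$, list its slopes from left to right and append a zero at each end. Let $\mathcal V(g)$ be the total variation of this sequence. It is a seminorm, and

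$$\mathcal V(\rho\circ g)\le\mathcal V(g).\tag{10}$$

A closely related univariate phenomenon appears in Nakhleh and Nowak (2026).

To prove (10), subdivide so that on each piece either $g>0$ in the interior or $g\le0$ throughout. Applying $\rho$ replaces each maximal run of nonpositive pieces by the slope $0$. An interior run is preceded by a negative slope and followed by a positive one. A run at either end is adjacent to an appended zero. In both cases, deleting the run does not increase the variation, and inserting $0$ does not change it.

Let $\pi=|W_l|\cdots|W_1|$, with absolute values taken entrywise. For either matrix norm, $\|\pi\|_1\le\Lambda$. On a line parallel to the $j$th axis, input coordinate $j$ has $\mathcal V=2$ and the other coordinates have $\mathcal V=0$. By (10) and induction on the layers, the restriction of $f_W$ to this line has $\mathcal V\le2\pi_j$. Define $\pi'$ from $W'$ in the same way.

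**Close networks have close gradients on average.** Fix $z\in\mathcal B(x)$ and all coordinates of the input noise $\xi$ except the $j$th. Let $g$ be the restriction of $f_W-f_{W'}$ to the resulting line, parametrized by $\xi_j$. Then $|g|\le\Delta$ on $[-\epsilon_0,\epsilon_0]$. Integration by parts gives

$$\int_{-\epsilon_0}^{\epsilon_0}(g')^2\le\Delta\,\mathcal V(g)\le2\Delta(\pi_j+\pi_j').$$

The back-propagated gradients are true gradients almost surely. Applying the Cauchy–Schwarz inequality twice,

$$\mathbb E\big\|\nabla f_W(z+\xi)-\nabla f_{W'}(z+\xi)\big\|_1\le\sum_j\sqrt{\frac{\Delta(\pi_j+\pi_j')}{\epsilon_0}}\le\sqrt{\frac{2d\Lambda\Delta}{\epsilon_0}}.$$

**Coupling.** Run the attack on both networks with the same start and the same noises. For real $a,a'$ and $\xi'$ uniform on $[-\beta,\beta]$, the signs of $a+\xi'$ and $a'+\xi'$ differ with probability at most $|a-a'|/(2\beta)$. By a union bound over coordinates and steps, the trajectories separate with probability at most

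$$\frac T{2\beta}\sqrt{\frac{2d\Lambda\Delta}{\epsilon_0}}.$$

If they do not separate, the losses differ by at most $\min\{1,\Delta/\gamma\}\le\sqrt{\Delta/\gamma}$. Therefore

$$|\ell_W^A(x,y)-\ell_{W'}^A(x,y)|\le\sqrt{\frac\Delta\gamma}+\frac T\beta\sqrt{\frac{d\Lambda\Delta}{2\epsilon_0}}\le\sqrt{\Delta\Big(\frac2\gamma+\frac{dT^2\Lambda}{\beta^2\epsilon_0}\Big)}\le\sqrt{\frac{\Gamma\Delta}F}.$$

This is $\Gamma$-stability, and Lemma 4 gives (4). ∎
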